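\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Null}{\operatorname{Null}}

\begin{document}

\title{The Optimal Tradeoff Between Memory and Jacobian Products in\\ Matrix-Free Stochastic Optimization with Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of Jacobian-vector products needed to find an $\epsilon$-stationary point of a smooth, nonconvex, stochastic objective subject to equality constraints is determined as a function of the available memory. The setting is that of $m$ linear constraints on $n\geq 2m$ variables, with fixed-point entries and condition number at most $\kappa$. An algorithm multiplies the Jacobian or its transpose by word-size vectors and keeps $S$ bits between gradient evaluations; other computation is free. If $S$ suffices to store an iterate, and $\kappa$ and $m^2/S$ exceed a polylogarithmic threshold, then the optimal number of products is $\min\{\kappa\epsilon^{-2},\,m+(m^2/S)\epsilon^{-2}\}$ up to logarithmic factors. The lower bound covers randomized algorithms that make up to $\exp(m/\mathrm{polylog})$ exact derivative evaluations, and it also holds for real Jacobians and real vectors. The upper bound is attained by an inexact stochastic sequential quadratic optimization method. In particular, with memory nearly linear in $m$, the worst-case cost is that of solving each of $\epsilon^{-2}$ subproblems from scratch, even though all of them have the same matrix.
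\end{abstract}

\section{Introduction}\label{sec.intro}

We study the cost of the linear algebra in algorithms for solving
\begin{equation}\label{prob}
  \min_{x\in\R^n}\ f(x)\ \ \text{s.t.}\ \ c(x)=0,\ \ \text{with}\ \ f(x)=\E[F(x,\omega)],
\end{equation}
where $f:\R^n\to\R$ is smooth and possibly nonconvex and $c:\R^n\to\R^m$ is deterministic. In optimal control and in learning with physical constraints, the Jacobian $J$ of $c$ is often too large to store and is available only through products $Jv$ and $J^Tw$.

Stochastic sequential quadratic optimization (SQP) methods for \eqref{prob} solve a linear system in each iteration \cite{BCRZ}. To make them matrix-free, Curtis, Robinson, and Zhou \cite{CRZ} replaced the factorization by a truncated Krylov iteration, and they measured cost by the total number of Krylov iterations. On their optimal control problems, the inexact method averaged between 6,000 and 11,000 of these per SQP iteration. Later work has bounded the number of outer iterations \cite{ONeill,ONeillTang} and introduced randomized inner solvers \cite{NaMahoney}. This leaves open how much of the inner work is necessary. When the constraints are linear, every subproblem involves the same Jacobian, and an algorithm that can store it needs only $m$ products in its entire run. An algorithm with less memory can keep a preconditioner, a deflation space, or a recycled Krylov basis \cite{RandRAND,NG}. How much can any such information save?

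Existing lower bounds do not answer this question. Bounds of order $\epsilon^{-2}$ for nonconvex problems \cite{CDHS}, and of order $\kappa\epsilon^{-2}$ for affinely constrained composite problems \cite{LLX}, let the dimension grow with $1/\epsilon$. Bounds for one linear system \cite{BHSW,Chewi,DEM} also place no limit on memory, so they cannot exceed the dimension. Tradeoffs between memory and queries are known for nonsmooth convex minimization and for feasibility problems \cite{MSSV,MNS,YB}. They concern subgradient and separation oracles, rather than exact products with a fixed matrix.

\subsection{Contributions}

Let $\Ecal=L\Delta/\epsilon^2$, where $L$ is the Lipschitz constant of $\nabla f$ and $\Delta$ bounds the initial gap. Let $\kappa$ bound the condition number of $J$, and let $S$ be the number of bits kept between gradient evaluations. We suppress logarithmic factors here, and suppose that $n\geq2m$, that $S$ suffices to store an iterate, and that $\kappa$ and $m^2/S$ exceed a polylogarithmic threshold.

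(i) We prove that, for linear constraints, every randomized algorithm needs
\begin{equation}\label{eq.rate}
  \min\Big\{\kappa\,\Ecal,\ \ m+\frac{m^2}{S}\,\Ecal\Big\}
\end{equation}
products (Theorem~\ref{th.lower}). The algorithm may evaluate all derivatives of $f$ exactly at up to $\exp(m/\mathrm{polylog})$ points, and it may fill its memory in any manner. The bound holds for real data, and also for fixed-point Jacobians multiplied by word-size vectors.

(ii) In the fixed-point setting, we show that an inexact stochastic SQP method attains \eqref{eq.rate} (Theorem~\ref{th.upper}). Only products are counted; when $m^2/S<\kappa$, our solver is not efficient in running time. For real data, including nonlinear constraints of moderate curvature, the bounds match when $S\leq m^2/\kappa$ or $S$ is nearly linear in $m$. Thus the complexity with nearly linear memory is $\min\{\kappa,m\}\Ecal$. For $\kappa\geq m$, this is the cost of forming the whole Jacobian anew in each of $\Ecal$ iterations.

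(iii) Our main tool is a direct product theorem (Theorem~\ref{th.game}). For a suitable random Jacobian, it shows that $k$ projections onto the null space cost $k\kappa$ products for all $k$ up to $m/\kappa$, except with probability $\exp(-km/\mathrm{polylog})$. The known reduction of adaptive algorithms to block Krylov methods \cite{Chewi,DEM} requires the number of products to be at most a fractional power of $m$. We instead encode all adaptive choices in one nilpotent matrix and apply a polynomial inequality to the minors of its resolvent.

Several ingredients are borrowed. Dividing a run into windows and guessing the memory state is the method of Borodin and Cook \cite{BC}. Conditioning of Gaussian and Haar matrices is used as in \cite{BHSW,DEM}, and our passage to integer data adapts the lattice argument of \cite{GLWYZ}. Our objective is a chain in the spirit of \cite{CDHS}, folded as in the Klee--Minty cube. (Without constraints, the bound $\epsilon^{-2}$ is known to hold in low dimension \cite{GD7}.) Our table-based solver combines Dixon's lifting \cite{Dixon} with block projections. The latter trade storage for products in \cite{EGGSV,NG}, as Hellman's tables do for function inversion \cite{Hellman}. We claim no priority for the shift that makes Dixon's modular inverse trivial; we recall a similar device in recent work of Kelner on the bit complexity of linear systems, but have not verified that attribution.

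\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the $\ell_2$-norm, $P_\Ncal$ for the orthogonal projector onto a subspace $\Ncal$, and $A^+$ for the pseudoinverse. The singular values of $A$ are $s_1(A)\geq s_2(A)\geq\cdots$. The matrix of $j\times j$ minors of $A$ is $\wedge^jA$, so that $\wedge^j(AB)=(\wedge^jA)(\wedge^jB)$ and $\|{\wedge^j}A\|=s_1(A)\cdots s_j(A)$. The letter $C$ denotes a large absolute constant that may change from one use to the next.

\subsection{Organization}

Section~\ref{sec.algorithm} defines the oracle models and presents the algorithm and its complexity. The lower bound is proved in Section~\ref{sec.analysis}. We conclude in Section~\ref{sec.conclusion}.

\section{Oracle Models and SQP Algorithm}\label{sec.algorithm}

We consider the following class of problems, whose parameters are known to the algorithm.

\begin{assumption}\label{ass.main}
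On $\R^n$, the gradient $\nabla f$ is $L$-Lipschitz and bounded in norm by $\kappa_g$, and $f(0)-\inf f\leq\Delta$. The constraints satisfy $c(0)=0$, and their Jacobian $J(x)$ is $\Gamma$-Lipschitz with all $m$ singular values in $[1/\kappa,1]$. Conditioned on the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Finally, $\kappa\geq2$ and $0<\epsilon<\sqrt{L\Delta}\leq\kappa_g$.
\end{assumption}

We call $x$ \emph{$\epsilon$-stationary} if
\[
  \min_{y}\|\nabla f(x)+J(x)^Ty\|\leq\epsilon\quad\text{and}\quad\|c(x)\|\leq\frac{\epsilon}{\kappa L}.
\]
For linear constraints, the second condition places $x$ within $\epsilon/L$ of the feasible set.

\subsection{Products and memory}

In the \emph{real model}, a product is one exact evaluation of $c(x)$, $J(x)v$, or $J(x)^Tw$ at real arguments. In the \emph{word model}, $c(x)=Jx$, where $2^bJ$ is an integer matrix for a given integer $b\geq10\log_2m$. A product is then one exact evaluation of $Jv$ or $J^Tw$ at a vector with integer entries of magnitude at most $m$. (Some such limit is necessary, since one vector with very long entries would reveal an integer matrix.) Taking $b=0$ in the real model and $\Gamma=0$ in the word model, we define
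\[
  \bar L=L+2\kappa\kappa_g\Gamma,\qquad \bar\Ecal=\frac{\bar L\Delta}{\epsilon^2},\qquad
  \Lambda=b+\log\frac{n\kappa(\kappa_g+\sigma)\bar L}{\epsilon L}.
\]
Multiplying a vector with $O(\Lambda)$-bit entries costs $O(\Lambda)$ products in the word model.

An \emph{algorithm with $S$ bits} proceeds in rounds. At the start of a round, it knows only the round number, a read-only random string, and an $S$-bit state, which is initially fixed. During the round, it makes any number of adaptive products, calls the objective oracle at one point, and writes the next state. Storage and (Borel measurable) computation within a round are unrestricted. The output is the point evaluated in the last round. For upper bounds, the objective oracle returns one stochastic gradient. For the lower bound, it returns the exact value of $f$ and of all its derivatives. Since we limit memory only between rounds, the lower bound applies in particular to algorithms whose memory is limited at all times.

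\subsection{Computing a search direction}

Given an iterate $x_k$, a gradient estimate $g_k$, and $\alpha_k\in(0,1]$, write $c_k=c(x_k)$ and $J_k=J(x_k)$. The subproblem of minimizing $g_k^Td+\frac12\bar L\|d\|^2$ subject to $\alpha_kc_k+J_kd=0$ has the solution
\begin{equation}\label{eq.step}
  d_k=-\alpha_kJ_k^+c_k-\bar L^{-1}P_{\Null(J_k)}g_k=-\bar L^{-1}g_k+J_k^T(J_kJ_k^T)^{-1}(\bar L^{-1}J_kg_k-\alpha_kc_k).
\end{equation}
The next lemma gives two ways to solve the system in \eqref{eq.step}. The first is classical.

\begin{lemma}\label{lem.solve}
For any fixed $C_1$, a system $JJ^Tz=y$ can be solved with error at most $2^{-C_1\Lambda}\|y\|$ by either of the following means.
\begin{enumerate}
\item[(i)] $O(\kappa\Lambda)$ multiplications of vectors with $O(\Lambda)$-bit entries by $J$ or $J^T$.
\item[(ii)] In the word model, for any $\nu\in[m]$, $O(m/\nu)$ such multiplications, given a table of $O(m\nu\Lambda)$ bits that does not depend on $y$.
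\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Chebyshev expansion of $1/\lambda$ on $[\kappa^{-2},1]$ has $j$th coefficient at most $2\kappa e^{-2j/\kappa}$ in magnitude. Truncate it after $O(\kappa\Lambda)$ terms and apply the three-term recurrence. Rounding errors are propagated by Chebyshev polynomials of the second kind, which are bounded by their degree plus one. Hence $O(\Lambda)$ bits suffice.

(ii) Take an integer $q\geq\max\{m,4^b+1\}$ and let $A_0=4^bJJ^T$ and $A=I+qA_0$. Then $A$ is a symmetric integer matrix with $I\preceq A\preceq q^2I$ and $A\equiv I\pmod q$, and $\|qA^{-1}-A_0^{-1}\|\leq\kappa^4/q$. We show how to compute $A^{-1}y$ with error at most $q^3$ for every integer vector with $\|y\|\leq q^{10}$. After scaling and rounding the right-hand side, a choice of $q=2^{O(\Lambda)}$ then proves the claim.

Let $R=q^{10\lceil m/\nu\rceil}$ and define $t$ by $q^t=R^6$. For an integer vector $r_0$, repeat the steps
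\[
  z_j=r_j\bmod q,\qquad r_{j+1}=(r_j-Az_j)/q
\]
for $0\leq j<t$. We call this a \emph{lift}. It uses $t=O(m/\nu)$ multiplications by $A$ and yields
\begin{equation}\label{eq.lift}
  r_0=Az+q^tr_t,\qquad z=\textstyle\sum_jq^jz_j\equiv A^{-1}r_0\pmod{q^t},\qquad \|r_t\|\leq R^{-6}\|r_0\|+\sqrt m\,q^2.
\end{equation}

\emph{The table.} The group $\Acal=\Z^m/A\Z^m$ has order $\det A\leq q^{2m}$, which is coprime to $q$. Each class has a \emph{reduced} representative, of norm at most $\sqrt m\,q^2$. Let $s$ be the $(\nu+1)$st largest invariant factor of $\Acal$, with $s=1$ if there is none. Then $s\leq R$, and $s\Acal$ is a direct sum of at most $\nu$ cyclic groups. For each of their generators $g$, of order $o$, take reduced representatives of $R^jg$ for $0\leq j<\lceil\log_Ro\rceil$. These form a matrix $V$ with at most $2\nu$ columns and $\|V\|\leq q^4$. Every element of $s\Acal$ equals $Va$ for some \emph{digit vector} $a$, meaning an integer vector with entries in $[0,R)$. The table holds $s$, $V$, a matrix $\hat V$ of reduced representatives of the columns of $q^tV$, and $V^TA^{-1}V\bmod q^t$. Its size is $O(m\nu\log q+\nu^2t\log q)=O(m\nu\Lambda)$.

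\emph{The solve.} One lift gives $V^TA^{-1}(sy)\bmod q^t$. Using the table, search for a digit vector $a$ such that $w=sy-Va$ satisfies
\begin{equation}\label{eq.test}
  V^TA^{-1}w\equiv z'\pmod{q^t}\quad\text{for an integer vector } z' \text{ with } \|z'\|\leq R^3.
\end{equation}
Every digit vector gives $\|w\|\leq2R^2$. Some digit vector gives $w\in A\Z^m$, and this one satisfies \eqref{eq.test}.

Conversely, suppose that \eqref{eq.test} holds. For each coordinate vector $e_i$, write $se_i=Va_i+Ah_i$ with a digit vector $a_i$ and an integer vector $h_i$, so that $\|h_i\|\leq2R^2$. By symmetry of $A$,
\[
  se_i^TA^{-1}w\equiv a_i^Tz'+h_i^Tw=:\zeta_i\pmod{q^t},\qquad|\zeta_i|\leq5qR^4.
\]
Thus $A\zeta-sw$ is divisible by $R^6$ and has norm less than $R^6$, so it is zero. Consequently $s^2y=sVa$ in $\Acal$.

A second lift, started from $s\hat Va$, gives by \eqref{eq.lift} a vector $r$ with $\|r\|\leq q^3$ and $q^tr=q^tsVa$ in $\Acal$. As $q$ is invertible on $\Acal$, we have $s^2y-r=Ax$ for an integer vector $x$, and $\|x\|\leq R^3+q^3<q^t/2$. A third lift therefore recovers $x$. Finally, $\|x/s^2-A^{-1}y\|\leq\|r\|\leq q^3$.
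\end{proof}

\subsection{Complete algorithm}

The outer iteration, stated as Algorithm~\ref{alg}, is a mini-batch SQP method with a fixed merit parameter. Its analysis follows standard lines; see, e.g., \cite{ONeill}.

\begin{algorithm}[ht]
\caption{Inexact stochastic SQP with bounded memory}\label{alg}
\begin{algorithmic}[1]
\State set $x_0\gets0$, $K\gets\lceil200\bar\Ecal\rceil$, $n_g\gets1+\lceil100\sigma^2/\epsilon^2\rceil$, and $\delta\gets\epsilon^2/(600\kappa\kappa_g\bar L)$
\State draw $\hat k$ uniformly from $\{0,\dots,K-1\}$
\For{$k=0,\dots,\hat k-1$}
  \State let $g_k$ be the average of $n_g$ stochastic gradients at $x_k$
  \State set $\alpha_k\gets\min\{1,\kappa_g/(\kappa\bar L\|c_k\|)\}$
  \State compute $x_{k+1}$ with $\|x_{k+1}-x_k-d_k\|\leq\delta$, where $d_k$ is defined by \eqref{eq.step}
\EndFor
\State \Return $x_{\hat k}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th.upper}
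Under Assumption~\ref{ass.main}, if $S\geq Cn\Lambda$, then Algorithm~\ref{alg} can be implemented with $S$ bits so that it returns an $\epsilon$-stationary point with probability at least $0.9$. It uses $O(\bar\Ecal(1+\sigma^2/\epsilon^2))$ stochastic gradients and
\begin{enumerate}
\item[(i)] $O(\bar\Ecal\min\{\kappa\Lambda,m\})$ products in the real model;
\item[(ii)] $O(\Lambda^2\min\{\kappa\Ecal,\,m+\Ecal m^2/S\})$ products in the word model, provided that $S\leq m^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The merit function $\phi=f+2\kappa\kappa_g\|c\|$ is $3\kappa\kappa_g$-Lipschitz. The two terms in the first expression for $d_k$ in \eqref{eq.step} are orthogonal, and the first has norm at most $\alpha_k\kappa\|c_k\|\leq\kappa_g/\bar L$. Hence
\[
  \phi(x_k+d_k)-\phi(x_k)\leq\nabla f(x_k)^Td_k-2\alpha_k\kappa\kappa_g\|c_k\|+\tfrac12\bar L\|d_k\|^2\leq\frac{\|g_k-\nabla f(x_k)\|^2-\psi_k^2}{2\bar L},
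\]
where $\psi_k^2=\|P_{\Null(J_k)}\nabla f(x_k)\|^2+\min\{\kappa\kappa_g\bar L\|c_k\|,\kappa_g^2\}$. Summing over a run of $K$ iterations gives
\[
  \E[\psi_{\hat k}^2]\leq2\bar L\Delta/K+\sigma^2/n_g+6\bar L\kappa\kappa_g\delta\leq0.03\,\epsilon^2.
\]
So $\psi_{\hat k}\leq\epsilon$ with probability at least $0.97$. Since $\epsilon<\kappa_g$, this implies $\epsilon$-stationarity.

By Chebyshev's inequality, with probability at least $0.99$ no sample exceeds $\kappa_g+10\sigma\sqrt{Kn_g}$ in norm. The implementation stops if one does. Otherwise, the iterate and the running sum of samples can be stored with $O(\Lambda)$ bits per entry, with the rounding errors absorbed in $\delta$. For the same reason, the accuracy in Lemma~\ref{lem.solve} suffices.

For (i), either use Lemma~\ref{lem.solve}(i) or form $J_k$ within a round. For (ii), either use Lemma~\ref{lem.solve}(i), or form $J$ once, store the table for $\nu=\lfloor S/(Cm\Lambda)\rfloor$, and use Lemma~\ref{lem.solve}(ii).
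\end{proof}

\section{Analysis}\label{sec.analysis}

The lower bound is proved in four parts. Section~\ref{sec.general} collects matrix inequalities. Section~\ref{sec.constraints} constructs a Jacobian for which projections onto the null space are expensive, even in bulk. Section~\ref{sec.objective} constructs an objective that forces many such projections. Section~\ref{sec.complexity} combines the two.

\subsection{General results}\label{sec.general}

We measure the size of a matrix by
\[
  \Psi(A)=\sum_i\max\{0,\log s_i(A)\}=\max_{j\geq0}\log\|{\wedge^j}A\|.
\]
This function is increasing in each singular value, vanishes when $\|A\|\leq1$, and satisfies $\Psi(AB)\leq\Psi(A)+\Psi(B)$. Since the singular values of $[A,\ I]$ are $(1+s_i(A)^2)^{1/2}$, we also have
\begin{equation}\label{eq.append}
  \Psi([A,\ I]/\sqrt2)\leq\Psi(A).
\end{equation}

Our first lemma shows that a tall Gaussian matrix is very unlikely to distort many directions.

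\begin{lemma}\label{lem.gauss}
Let $Z\in\R^{r\times q}$ have independent standard normal entries, where $8$ divides $r$ and $q\leq r/4$. If $W=\sqrt r\,Z^+/7$ or $W=Z/(7\sqrt r)$, then $\Pr[\Psi(W)>k]\leq2e^{-rk/4}$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Let $s=r/8$, $j\in[q]$, and $M=(Z^TZ)^{\pm1}$, and let $X\in\R^{q\times j}$ be an independent standard Gaussian matrix. A chi variable with $a\geq1$ degrees of freedom satisfies $(s/e)^s\leq\E[\chi_a^{2s}]\leq(a+2s)^s$, and $\E[\chi_a^{-2s}]\leq(a-2s)^{-s}$ if $a>2s$.

Retaining only the top $j$ eigenpairs of $M$ shows that $\det(X^TMX)\geq\|{\wedge^j}M\|\det(X_0)^2$, where $X_0$ is a $j\times j$ standard Gaussian matrix independent of $Z$. Therefore
\[
  \E[\det(X^TMX)^s]\geq(s/e)^{sj}\,\E[\|{\wedge^j}M\|^s].
\]
On the other hand, $\E[\det(X^TX)^s]\leq(4s)^{sj}$. Given $X$, the Bartlett decomposition shows that the ratio $\det(X^TMX)/\det(X^TX)$ is a product of $j$ independent variables $\chi_a^{\pm2}$ with $3r/4\leq a\leq r$. Hence $\E[\|{\wedge^j}M\|^s]$ is at most $(5er)^{sj}$ for the plus sign and at most $(8e/r)^{sj}$ for the minus sign. In both cases $\E[\|{\wedge^j}W\|^{r/4}]\leq2^{-j}$. Summing over $j\geq0$ gives $\E[e^{r\Psi(W)/4}]\leq2$, and Markov's inequality completes the proof.
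\end{proof}

The next lemma replaces the Neumann series for a nilpotent matrix with a few large singular values.

\begin{lemma}\label{lem.harnack}
If $E\in\R^{Q\times Q}$ is nilpotent, $\beta>0$, and $|t|\leq1/(4\beta)$, then $\Psi(\frac12(I-tE)^{-1})\leq3\Psi(E/\beta)$.
\end{lemma}
\begin{proof}
Let $\psi=\Psi(E/\beta)$. Use the singular value decomposition to write $E=E_0+E_1$, where $\|E_0\|\leq\beta$ and $s_i(E_1)=\max\{0,s_i(E)-\beta\}$. For complex $|t|\leq1/(2\beta)$ we have $\|(I-tE_0)^{-1}\|\leq2$ and
\[
  I-tE=(I-tE_0)M(t),\qquad M(t):=I-t(I-tE_0)^{-1}E_1.
\]
Since $s_i(M(t))\leq1+s_i(E_1)/\beta$, all matrices $\wedge^jM(t)$ have norm at most $e^\psi$. Nilpotency gives $\det M(t)=1/\det(I-tE_0)\neq0$. Thus $\psi-\log|\det M(t)|$ is a nonnegative harmonic function on the disc, with value $\psi$ at the origin. By Harnack's inequality, $|\det M(t)|\geq e^{-2\psi}$ for $|t|\leq1/(4\beta)$. For such $t$,
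\[
  \|{\wedge^j}M(t)^{-1}\|=\|{\wedge^{Q-j}}M(t)\|/|\det M(t)|\leq e^{3\psi},
\]
and the claim follows from $(I-tE)^{-1}=M(t)^{-1}(I-tE_0)^{-1}$.
\end{proof}

We now prove the inequality that produces the factor $\kappa$.

\begin{lemma}\label{lem.bernstein}
Let $H\in\R^{Q\times Q}$ be nilpotent, let $B$ have $Q$ columns, and define
\[
  \Upsilon(\lambda)=(I-\lambda^2H)^{-1},\qquad\Phi(\lambda)=\lambda B\Upsilon(\lambda).
\]
Let $\beta\geq1$ and $0<\mu=\mu_1<\dots<\mu_h=1$ satisfy $4\beta\mu\leq1$ and $\mu_{j-1}^2/\mu_j^2\geq1-1/(8\beta)$. If $\Psi(\Upsilon(\mu_j)/\beta)\leq k$ and $\Psi(\Phi(\mu_j)/\beta)\leq k$ for all $j\in[h]$, then $\Psi(\mu B)\leq4k+14\beta\mu Q$.
\end{lemma}
\begin{proof}
For $\lambda\in[\mu_{j-1},\mu_j]$, let $t=\lambda^2/\mu_j^2-1$ and $E=\Upsilon(\mu_j)-I=\mu_j^2H\Upsilon(\mu_j)$. The matrix $E$ is nilpotent, and
\[
  \Phi(\lambda)=(\lambda/\mu_j)\,\Phi(\mu_j)(I-tE)^{-1}.
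\]
From $s_i(E)\leq1+s_i(\Upsilon(\mu_j))$ we get $\Psi(E/(2\beta))\leq k$. Lemma~\ref{lem.harnack}, applied with $2\beta$, gives $\Psi(\Phi(\lambda)/(2\beta))\leq4k$. As $\Phi$ is odd, this holds on the set $\mathcal I=[-1,-\mu]\cup[\mu,1]$.

Since $\det(I-\lambda^2H)=1$, Jacobi's identity shows that the $i\times i$ minors of $\Upsilon(\lambda)$ are, up to sign, complementary minors of $I-\lambda^2H$. So for unit vectors $a$ and $a'$, the function $\pi(\lambda)=a^T(\wedge^i\Phi(\lambda))a'$ is a polynomial of degree at most $2Q$. Its coefficient of $\lambda^i$ is $a^T(\wedge^iB)a'$, and $|\pi|\leq(2\beta)^ie^{4k}$ on $\mathcal I$. The Bernstein--Walsh inequality \cite[Theorem~5.5.7]{Ransford} for $\mathcal I$ states that
\[
  |\pi(z)|\leq\big|\zeta+\sqrt{\zeta^2-1}\big|^Q\max_{\mathcal I}|\pi|,\qquad\zeta=\frac{1+\mu^2-2z^2}{1-\mu^2},
\]
with the root chosen so that the modulus is at least one. On the circle $|z|=\rho:=2\beta\mu\leq1/2$ we have $|\zeta-1|\leq16\rho^2/3$, so this modulus is at most $1+7\rho$. Cauchy's estimate now gives $\|{\wedge^i}B\|\leq(2\beta/\rho)^ie^{4k+7Q\rho}$ for every $i$, which is the claim.
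\end{proof}

\subsection{The constraints}\label{sec.constraints}

Fix $\eta=10^{-7}$ and $\gamma=(\eta/400)^2$. Let $p$ be a sufficiently large multiple of $8$, and define
\[
  m_0=p-\lceil\gamma p\rceil,\qquad h=\lceil(600\log p)^2\rceil,\qquad r=8\Big\lfloor\frac p{16h}\Big\rfloor,\qquad\beta=21\sqrt{p/r}\leq37\sqrt h.
\]
For positive integers $T$ and $k$ with $16Tk\leq r$, let $\mu=1/(14\beta T)$ and $\mu_j=\mu^{(h-j)/(h-1)}$. Then $\mu\geq1/p$ and $1-\mu_{j-1}^2/\mu_j^2\leq2\log p/(h-1)\leq1/(8\beta)$, so these points are as required in Lemma~\ref{lem.bernstein}.

Partition $[p]$ into $h$ classes, where classes $2,\dots,h$ have $r$ elements each and class $1$ has the remaining $r_1\geq p/2$. Let $D\in\R^{p\times p}$ be diagonal and equal to $\mu_j$ on class $j$. Let $G\in\R^{p\times m_0}$ be standard Gaussian, and let $O=[O_+,\ O_0]$ be an independent Haar orthogonal matrix of order $2p$, split into two blocks of $p$ columns. Define
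\begin{equation}\label{eq.J0}
  J_0=\frac1{3\sqrt p}\,G^TDO_+^T\in\R^{m_0\times2p}.
\end{equation}
Independently, draw \emph{clues} $w_1,w_2,\dots$ from $N(0,I_{2p}/p)$, and define the \emph{targets} $u_i=O_0O_0^Tw_i\in\Null(J_0)$.

Consider the following game. A player is given $w_1,\dots,w_k$ and may multiply real vectors by $J_0$ and $J_0^T$. Between products, the player announces vectors $q_1,\dots,q_k$ in turn, and is shown $u_i$ immediately after announcing $q_i$. The player \emph{wins} if $\|q_i-u_i\|\leq\eta$ for all $i\in[k]$.

\begin{theorem}\label{th.game}
For any player who makes at most $Tk$ products, $\Pr[\,\text{win and }\|G\|\leq3\sqrt p\,]\leq e^{-rk/5}$.
\end{theorem}
\begin{proof}
We may take the player to be deterministic. Let $Q=Tk$. We run the game by evaluating $G$, $G^T$, $O$, and $O^T$ on vectors, as follows.
\begin{itemize}
\item For $J_0x$, evaluate $O^Tx=(\xi_+,\xi_0)$ and then $G^T(D\xi_+)$.
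\item For $J_0^Tv$, evaluate $Gv$ and then $O(DGv,0)$.
\item When $q_i$ is announced, evaluate $O^Tq_i$, then $O^Tw_i=(\cdot,e_i)$, and then $u_i=O(0,e_i)$.
\end{itemize}
Let $\Vcal$ and $\Wcal$ be the spans of the inputs so far to $G$ and to $G^T$, respectively. Let $\Kcal$ be the span of the inputs to $O$ and the outputs of $O^T$. Conditioned on all evaluations so far, $P_{\Wcal^\perp}GP_{\Vcal^\perp}$ is standard Gaussian between these subspaces, and $O$ is independently a uniformly random isometry from $\Kcal^\perp$ to $(O\Kcal)^\perp$.

\textbf{Step 1: Extracting independent Gaussian vectors.} Suppose that $O^T$ is evaluated outside $O\Kcal$. The component of the output in $\Kcal^\perp$ has a uniformly random direction. Give it an independent chi-distributed length, and add an independent standard Gaussian vector in $\Kcal$. The result $\omega$ is standard Gaussian in $\R^{2p}$ and independent of the past, and the output lies in $\Kcal+\operatorname{span}\{\omega\}$. Collect these vectors as the columns of $\Omega$, with upper and lower halves $\Omega_+$ and $\Omega_0$.

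Suppose that $G$ is evaluated outside $\Vcal$. Let $v_t$ be the new unit direction orthogonal to $\Vcal$, and let $y_t=Gv_t$. Adding an independent standard Gaussian vector in $\Wcal$ to $P_{\Wcal^\perp}y_t$ gives a vector $g_t$ that is standard Gaussian in $\R^p$ and independent of the past, with $y_t-g_t\in\Wcal$. Collect these vectors in $Y=[y_t]$ and $\Xi=[g_t]$.

After the game, make dummy evaluations until $Y$ has exactly $Q$ columns and $\Omega$ has exactly $Q+2k$. Then all entries of $\Xi$ and $\Omega$ are independent standard normal variables. Also $\|Y\|\leq\|G\|$, because the $v_t$ are orthonormal.

At any time, $\Kcal$ lies in the span of the vectors $\omega$, $(Dy_s,0)$, and $(0,e_i)$ generated so far. Thus $\Wcal$ lies in the span of the columns of $D\Omega_+$ and the vectors $D^2y_s$ generated so far. It follows that
\begin{equation}\label{eq.key}
  Y=\Xi+D\Omega_+B+D^2YH
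\end{equation}
for some matrix $B$ and some strictly upper triangular matrix $H$. Both depend on the play in an arbitrary way. Let a subscript $j\in[h]$ select the rows in class $j$, and let $Z_j=[\Xi_j,\ \Omega_j]$. In the notation of Lemma~\ref{lem.bernstein}, equation \eqref{eq.key} reads
\begin{equation}\label{eq.class}
  Y_j=Z_j\begin{bmatrix}\Upsilon(\mu_j)\\ \Phi(\mu_j)\end{bmatrix}\quad\text{for all } j\in[h].
\end{equation}

\textbf{Step 2: Bounding $B$.} Each $Z_j$ is standard Gaussian with $r_j\geq r$ rows and $2Q+2k\leq r/4$ columns. With $E=[e_1,\dots,e_k]$, the matrix $\sqrt p\,E$ is also standard Gaussian. By Lemma~\ref{lem.gauss}, except with probability $2(h+2)e^{-rk/4}\leq e^{-rk/5}$,
\begin{equation}\label{eq.good}
  \Psi(\sqrt{r_j}\,Z_j^+/7)\leq k\ \ \text{for all } j\in[h],\qquad\Psi(\Omega_0/(7\sqrt p))\leq k,\qquad\Psi(E^+/7)\leq k.
\end{equation}
Assume \eqref{eq.good} and $\|G\|\leq3\sqrt p$. We show that the player loses. We have $\Psi(Z_j^+Y_j/\beta)\leq k$, so by \eqref{eq.class} the hypotheses of Lemma~\ref{lem.bernstein} hold. Since $14\beta\mu Q=k$, we obtain $\Psi(\mu B)\leq5k$. Define $\Theta=\Omega_0[-\mu B,\ I]Z_1^+$. Then \eqref{eq.append}, \eqref{eq.good}, and $r_1\geq p/2$ give $\Psi(\Theta/98)\leq7k$, whence
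\begin{equation}\label{eq.Theta}
  \|{\wedge^k}[\Theta,\ -I]\|\leq(98\sqrt2\,e^7)^k.
\end{equation}

\textbf{Step 3: A volume comparison.} The vector $O^Tq_i$ enters $\Kcal$ before $(0,e_i)$ does. Hence there are matrices $A_1$ and $A_2$ and a strictly upper triangular $U$ with
\[
  O^T[q_1,\dots,q_k]=\Omega A_1+\begin{bmatrix}DYA_2\\ EU\end{bmatrix}.
\]
Let $X_1$ consist of the rows in class $1$ of $O^T[q_1-u_1,\dots,q_k-u_k]$, and let $X_0$ be the lower half of this matrix. By \eqref{eq.class},
\[
  X_1=Z_1\begin{bmatrix}\mu\Upsilon(\mu)A_2\\ A_1+\mu^2B\Upsilon(\mu)A_2\end{bmatrix},\qquad X_0=\Omega_0A_1+EU-E.
\]
The first equation gives $[-\mu B,\ I]Z_1^+X_1=A_1$. The second then gives $E(I-U)=\Theta X_1-X_0$. If the player wins, then each column of $X_1$ stacked on $X_0$ has norm at most $\eta$. Using \eqref{eq.good}, $\det(I-U)=1$, Hadamard's inequality, and \eqref{eq.Theta}, we find
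\[
  (7e)^{-k}\leq\|{\wedge^k}E\|=\|{\wedge^k}(E(I-U))\|\leq(98\sqrt2\,e^7\eta)^k.
\]
This is impossible, since $686\sqrt2\,e^8<10^7$.
\end{proof}

For the word model we round $J_0$ at random. Suppose that $2p\leq m$, and let $X=2^bJ_0$ and $s=m^7$. Draw an integer matrix $\tilde X$ with probability proportional to $\exp(-\pi\|\tilde X-X\|_F^2/s^2)$, and let $\tilde J_0=2^{-b}\tilde X$. The clues and targets are unchanged.

We use two facts about a lattice $\mathcal L$ of rank $d$. First, $\mathcal L$ contains $d$ independent vectors of norm at most $d/\lambda^*$, where $\lambda^*$ is the least norm of a nonzero vector in the dual lattice \cite{Ban}. Second, suppose that $\mathcal L$ contains $d$ independent vectors of norm at most $\lambda$, and that $s\geq\lambda\sqrt{\log(2d(1+1/\delta))/\pi}$ with $\delta\in(0,1)$. Then $\sum_{z\in\mathcal L}\exp(-\pi\|z-a\|^2/s^2)$ varies by at most the factor $(1+\delta)/(1-\delta)$ as $a$ ranges over the span of $\mathcal L$. Moreover, the associated discrete Gaussian lies within $s\sqrt d$ of $a$, except with probability $2^{-d}(1+\delta)/(1-\delta)$ \cite[Lemmas~3.3 and~4.4 and their proofs]{MR}. In particular, $\|\tilde J_0-J_0\|\leq2^{-b}m^8\leq m^{-2}$ except with probability $2^{-p}$.

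\begin{lemma}\label{lem.word}
For any player who makes at most $Tk/2$ word-model products with $\tilde J_0$ in place of real products with $J_0$, we have $\Pr[\,\text{win and }\|G\|\leq3\sqrt p\,]\leq2e^{-rk/5}$.
\end{lemma}
\begin{proof}
We simulate the answers using at most $Tk$ real products with $X$. Let $\Vcal$ and $\Wcal$ be the spans of the right and left queries. After each query, as long as some integer vector has distance in $(0,m^{-2})$ from $\Vcal$ or $\Wcal$, add it to that space as an extra query. The parallelepiped generated by the independent queries on either side has volume at least one, as they are integer vectors. An original query multiplies this volume by at most $m^2$, and an extra query multiplies it by less than $m^{-2}$. So the number of queries at most doubles.

The dual of the lattice of integer points in $\Vcal^\perp$ is the projection of the full integer lattice onto $\Vcal^\perp$. It now has no nonzero vector shorter than $m^{-2}$. Hence $\Vcal^\perp$, and likewise $\Wcal^\perp$, is spanned by integer vectors of norm at most $m^3$. By taking outer products, the space $\mathcal H=\{Z:Z\Vcal=0,\ Z^T\Wcal=0\}$ is spanned by integer matrices of norm at most $m^6$.

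Let $\Pi$ be the orthogonal projector onto $\mathcal H^\perp$. The answers so far are equivalent to $\Pi\tilde X$, and real products at the same queries determine $\Pi X$. The probability that $\Pi\tilde X$ equals a given projected integer matrix $Y$ is proportional to $\exp(-\pi\|Y-\Pi X\|_F^2/s^2)$ times a Gaussian sum over a coset of the integer points of $\mathcal H$. This sum is constant up to the factor $(1+\delta)/(1-\delta)$, with $\delta=1/(4m)$. The simulator samples $Y$, among the values consistent with its earlier answers, in proportion to the first factor alone. Over at most $m$ queries, and conditioned on $G$, $O$, and the clues, every transcript has true probability at most twice its simulated probability. Now apply Theorem~\ref{th.game}.
\end{proof}

\subsection{The objective}\label{sec.objective}

We build a function of $2\ell$ blocks $x=(y_1,z_1,\dots,y_\ell,z_\ell)$, each in $\R^{2p}$, that leads an algorithm through $N=2^{\ell+1}-2$ targets. Let $N_j=2^{j+1}-2$, $\varrho_j=2^{j/2}$, $\hat y_j=y_j/\varrho_j$, and $\hat z_j=z_j/\varrho_j$.

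Fix nonincreasing $C^\infty$ functions $\theta,\chi:[0,\infty)\to[0,1]$ that are constant near zero. We require $\theta=1$ on $[0,\eta/4]$, $\theta=0$ on $[\eta/2,\infty)$, $\chi'\leq-2$ on $[\eta/4,\eta/2]$, and $\chi=0$ on $[\eta,\infty)$. With $\varphi(z)=\sqrt{1+\|z\|^2}$, let
\[
  \theta_i(z)=\theta(\|z-u_i\|),\qquad\chi_i(z)=\chi(\|z-u_i\|),\qquad\pi_i(z)=\varphi(z)-\varphi(z-w_i)+2.
\]
Let $\Delta_0=0$ and $\Delta_j=2\Delta_{j-1}+9\varrho_j$, so that $\Delta_j\leq22\cdot2^j$. For an offset $a\geq0$, we define a reward $R_j^a$ and a completion signal $I_j^a$ that use the indices $a+1,\dots,a+N_j$. Let $R_0^a=0$ and $I_0^a=1$. For $j\geq1$, with $s=a+N_{j-1}+1$ and $e=a+N_j$, let
\begin{align*}
  R^-&=R_{j-1}^a+\varrho_jI_{j-1}^a\,\pi_s(\hat y_j),&
  R^+&=\Delta_{j-1}+4\varrho_j+R_{j-1}^s+\varrho_jI_{j-1}^s\,\pi_e(\hat z_j),\\
  R_j^a&=(1-\theta_s(\hat y_j))R^-+\theta_s(\hat y_j)R^++\varrho_j\chi_s(\hat y_j),&
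  I_j^a&=\theta_e(\hat z_j).
\end{align*}
Thus, completing a first chain in the lower blocks draws $\hat y_j$ to $u_s$. This switches the same lower blocks to a second chain, whose completion draws $\hat z_j$ to $u_e$. Finally, let
\[
  F_j^a=\sum_{i\leq j}\varrho_i\big(\varphi(\hat y_i)+\varphi(\hat z_i)\big)-R_j^a\qquad\text{and}\qquad F_\ell=F_\ell^0.
\]

Each index $i\in[N]$ belongs to exactly one block. We say that $x$ \emph{hits} $i$ if that scaled block is at distance less than $\eta$ from $u_i$. We record two properties for later use.
\begin{enumerate}
\item[(P1)] If $x$ does not hit $i$, then replacing $\theta_i$ and $\chi_i$ by zero changes neither the value nor any derivative of $F_\ell$ at $x$.
\item[(P2)] For $i\geq2$, every term of $F_\ell$ that contains $\pi_i$ has the factor $\theta_{i-1}$.
\end{enumerate}
The first is immediate, and the second follows by induction on $j$.

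\begin{lemma}\label{lem.objective}
Let $\Ncal\subseteq\R^{2p}$ be a subspace, and suppose that $\|w_i\|\leq2$ and $\|P_\Ncal w_i-u_i\|\leq\eta/100$ for all $i\in[N]$. Then the following hold.
\begin{enumerate}
\item[(i)] $F_\ell(0)-\inf F_\ell\leq22\cdot2^\ell$, $\|\nabla F_\ell\|\leq C2^{\ell/2}$, and $\|\nabla^2F_\ell\|\leq C\ell$.
\item[(ii)] If $x\in\Ncal^{2\ell}$ and $\|P_{\Ncal^{2\ell}}\nabla F_\ell(x)\|<\eta/40$, then $\|\hat z_\ell-u_N\|<\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $0\leq\pi_i\leq4$, induction gives $0\leq R^-\leq\Delta_{j-1}+4\varrho_j\leq R^+$ and $0\leq R_j^a\leq\Delta_j$. This proves the first bound. The first two derivatives of $\varphi$, $\theta_i$, $\chi_i$, and $\pi_i$ are bounded by absolute constants. Let $M_j$ and $L_j$ be the suprema of $\|\nabla R_j^a\|$ and $\|\nabla^2R_j^a\|$ over all points and offsets. Since $R_j^a$ combines $R^-$ and $R^+$ convexly, the product rule gives
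\[
  M_j\leq M_{j-1}+C(1+\Delta_j/\varrho_j),\qquad L_j\leq L_{j-1}+C(1+M_{j-1}/\varrho_j+\Delta_j/\varrho_j^2).
\]
Hence $M_j\leq C\varrho_j$ and $L_j\leq Cj$.

(ii) Suppose that $z\in\Ncal$ and $\rho=\|z-u_i\|\geq\eta/4$, and let $d$ be the unit vector along $P_\Ncal(u_i-z)$. Since $u_i$ is within $\eta/100$ of $\Ncal$, moving along $d$ decreases $\rho$ at a rate of at least $0.99$. Also $d^T(z-w_i)\leq-0.99\rho+\eta/100\leq-\rho/2$ and $\varphi(z-w_i)\leq4+\rho$. Therefore
\begin{equation}\label{eq.push}
  d^T\nabla\varphi(z-w_i)\leq-\eta/40,\qquad d^T\nabla\theta_i(z)\geq0,\qquad d^T\nabla\chi_i(z)\geq0.
\end{equation}

We prove the following by induction on $j$. If $I_j^a<1$ at a point of $\Ncal^{2\ell}$ and $\alpha\geq0$, then $F_j^a-\alpha I_j^a$ has derivative at most $-\eta/40$ along some unit direction in $\Ncal^{2\ell}$ that is supported on one block of level at most $j$. This is vacuous for $j=0$. For $j\geq1$, let $\rho=\|\hat y_j-u_s\|$.

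\textbf{Case 1:} $\eta/4\leq\rho\leq\eta/2$. Move $y_j$ along the direction $d$ for $u_s$. Differentiating $\theta_s$ gives a nonpositive term, because $R^+\geq R^-$. Differentiating $\varphi$ and $\pi_s$ gives a convex combination of directional derivatives of $\varphi$, which is at most $1$. Differentiating $\chi_s$ gives at most $-1.98$. The total is at most $-0.98$.

\textbf{Case 2:} $\rho>\eta/2$. Locally $\theta_s=0$. In the lower blocks, the function equals $F_{j-1}^a-\alpha'I_{j-1}^a$ plus a constant, with $\alpha'\geq0$. If $I_{j-1}^a<1$, use the induction hypothesis. Otherwise, as a function of $y_j$, it equals $\varrho_j(\varphi(\hat y_j-w_s)-\chi_s(\hat y_j))$ plus a constant, and \eqref{eq.push} applies.

\textbf{Case 3:} $\rho<\eta/4$. Locally $\theta_s=1$. If $I_{j-1}^s<1$, use the induction hypothesis in the same way. Otherwise, as a function of $z_j$, the function equals $\varrho_j\varphi(\hat z_j-w_e)-\alpha\theta_e(\hat z_j)$ plus a constant. Since $I_j^a<1$ implies $\|\hat z_j-u_e\|>\eta/4$, \eqref{eq.push} applies again.

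Taking $j=\ell$ and $a=\alpha=0$ shows that $I_\ell^0=1$ at the point in (ii), which gives the claim.
\end{proof}

The next lemma shows that no target can be skipped, even by an algorithm that knows the constraints.

\begin{lemma}\label{lem.order}
Consider any algorithm that evaluates $F_\ell$ and its derivatives at no more than $M$ points. Except with probability $MN^2e^{-p}$, for every $i\in\{2,\dots,N\}$, the first point that hits an index $\geq i-1$ hits no index $\geq i$.
\end{lemma}
\begin{proof}
Condition on $G$, $O$, $\tilde J_0$, and the random string. Let $F^{(i)}$ be obtained by replacing $\theta_{i'}$ and $\chi_{i'}$ by zero for all $i'\geq i-1$. By (P2), a run on $F^{(i)}$ is independent of the targets $u_{i'}$ with $i'\geq i$. Each of these is Gaussian with covariance $I/p$ in a space of dimension $p$, so it lies in a given ball of radius $\eta$ with probability at most $(\sqrt e\,\eta)^p\leq e^{-p}$. Hence this run hits an index $\geq i$ with probability at most $MNe^{-p}$. By (P1), the true run has the same evaluation points up to and including the first one that hits an index $\geq i-1$. A union bound over $i$ completes the proof.
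\end{proof}

\subsection{Complexity analysis}\label{sec.complexity}

We can now prove the main result.

\begin{theorem}\label{th.lower}
There is an absolute constant $C_0$ for which the following holds in both the real model and the word model. Suppose that
\[
  n\geq2m,\qquad S\geq m,\qquad\Ecal\geq C_0,\qquad\min\{\kappa,m^2/S\}\geq C_0\Lambda^6.
\]
Consider an algorithm with $S$ bits and at most $M=\lfloor\exp(m/(C_0\Lambda^3))\rfloor$ rounds. Suppose that, for every problem with linear constraints and $C^\infty$ objective that satisfies Assumption~\ref{ass.main}, with probability at least $1/2$ it returns an $\epsilon$-stationary point using at most $K$ products. Then
\[
  K\geq\frac1{C_0\Lambda^8}\min\Big\{\kappa\,\Ecal,\ m+\frac{m^2}S\,\Ecal\Big\}.
\]
\end{theorem}
\begin{proof}
We treat the word model. For the real model, replace $\tilde J_0$ by $J_0$ and Lemma~\ref{lem.word} by Theorem~\ref{th.game}. The constant $C_0$ is chosen last. Note that $m\geq C_0\Lambda^6$ and $\log\Ecal\leq2\Lambda$.

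\textbf{Parameters.} Let $\ell$ be the largest integer with $C\ell2^\ell\leq\Ecal$, and let $p=8\lfloor m/(32\ell)\rfloor$. Then $\ell\leq C\Lambda$, $N\geq\Ecal/(C\Lambda)$, $r\geq m/(C\Lambda^3)$, and $\beta\leq C\Lambda$. Let
\[
  k=\min\{N,\lceil20S/r\rceil\},\qquad T=\Big\lfloor\min\Big\{\frac r{16k},\ \frac{\gamma\kappa}{336\beta}\Big\}\Big\rfloor.
\]
Since $k\leq21S/r$, the hypotheses give $T\geq1$. They also give $\log(2M)+k\log(MN)\leq rk/20$.

\textbf{The instance.} Let $J$ apply $\tilde J_0$ to each of the $2\ell$ blocks. Append $m-2\ell m_0$ variables that are fixed at zero by rows of the identity, and then unconstrained variables up to dimension $n$. This is possible because $4\ell p\leq m$ and $n\geq2m$. Let $L_F=C\ell$ be the Hessian bound in Lemma~\ref{lem.objective}, and define
\[
  f(x)=\frac{L\lambda^2}{L_F}F_\ell(x/\lambda),\qquad\lambda=\frac{120L_F\epsilon}{\eta L},
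\]
ignoring the appended variables. The gradient oracle has no noise.

The extreme singular values of $G$ lie in $[\sqrt p-\sqrt{m_0}-t,\ \sqrt p+\sqrt{m_0}+t]$ except with probability $2e^{-t^2/2}$ \cite{DS}. Together with chi-square tail bounds, this shows that the following hold with probability at least $0.99$.
\begin{itemize}
\item The singular values of $G$ lie in $[\gamma\sqrt p/4,\ 5\sqrt p/2]$, and $\|\tilde J_0-J_0\|\leq m^{-2}$.
\item For all $i\in[N]$, we have $\|w_i\|\leq2$ and $\|P_{\Null(J_0)}w_i-u_i\|\leq2\sqrt\gamma=\eta/200$. (The latter vector is Gaussian in a space of dimension $\lceil\gamma p\rceil$.)
\end{itemize}
On this event the singular values of $J$ lie in $[\gamma\mu/24,1]\subseteq[1/\kappa,1]$. The projectors onto $\Null(J_0)$ and $\Ncal=\Null(\tilde J_0)$ differ by at most $m^{-2}/s_{m_0}(J_0)\leq C/m$, so Lemma~\ref{lem.objective} applies to $\Ncal$. By its part (i) and the choice of $\ell$, the problem satisfies Assumption~\ref{ass.main}.

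If $x$ is $\epsilon$-stationary, then its projection $\bar x$ onto $\Null(J)$ satisfies $\|x-\bar x\|\leq\epsilon/L$ and $\|P_{\Null(J)}\nabla f(\bar x)\|\leq2\epsilon$. Part (ii) applies to $\bar x/\lambda$, and it follows that $x/\lambda$ hits $N$. Hence, outside the exceptional event of Lemma~\ref{lem.order}, which has probability less than $0.01$, a successful run first hits $1,\dots,N$ in rounds $t_1<\dots<t_N$. Let $t_0=0$. For $1\leq a\leq\lfloor N/k\rfloor$, the \emph{window} of rounds $t_{(a-1)k}+1,\dots,t_{ak}$ hits at least $k$ distinct indices.

\textbf{Every window is expensive.} Fix the random string. Consider any starting round, any state, and any list of $k$ distinct indices in $[N]$, each paired with a round. These data define a player for the game on the listed clues and targets. The player samples the other clues independently and runs the algorithm from the given round and state. It answers each product with $J$ using $2\ell$ products with $\tilde J_0$, and it gives up rather than exceed $Tk/2$ of these. In the round paired with index $i$, it announces the corresponding scaled block of the evaluation point and receives $u_i$. It answers objective evaluations with $\theta_i$ and $\chi_i$ replaced by zero for every target not yet received.

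Suppose that a window of the true run contains at most $Tk/(4\ell)$ products. Take its actual starting round and state, and list the first $k$ distinct indices that it hits, each with the round in which it is first hit within the window. By (P1), the corresponding player reproduces the true run up to its last announcement, and it wins. By Lemma~\ref{lem.word} and a union bound, the probability that such a window exists and $\|G\|\leq3\sqrt p$ is at most
\[
  M\,2^S(MN)^k\cdot2e^{-rk/5}.
\]
If $k=\lceil20S/r\rceil$, this is at most $e^{-rk/10}<0.01$. Otherwise $k=N$. There is then only one window, which starts from the fixed initial state, so the factor $2^S$ is absent and the same bound holds.

\textbf{Conclusion.} With positive probability, the run succeeds within $K$ products and none of the exceptional events occurs. Therefore
\[
  K\geq\Big\lfloor\frac Nk\Big\rfloor\frac{Tk}{4\ell}\geq\frac{NT}{8\ell}\geq\frac1{C\ell}\min\Big\{r+\frac{Nr^2}S,\ \frac{N\kappa}\Lambda\Big\},
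\]
where we used $1/k\geq\max\{1/N,\ r/(21S)\}$. Substituting the bounds on $\ell$, $N$, and $r$ proves the theorem.
\end{proof}

Algorithm~\ref{alg} uses $\exp(O(\Lambda))$ rounds, which is within the allowance of Theorem~\ref{th.lower}. Combining the two theorems gives the following.

\begin{corollary}\label{cor.tight}
Suppose that the hypotheses of Theorem~\ref{th.lower} hold and that $S\geq Cn\Lambda$. Up to factors polynomial in $\Lambda$, the optimal worst-case number of products under Assumption~\ref{ass.main} is
\begin{enumerate}
\item[(i)] $\min\{\kappa\Ecal,\ m+\Ecal m^2/S\}$ in the word model;
\item[(ii)] $\Ecal\min\{\kappa,m\}$ in the real model, provided that $\kappa\kappa_g\Gamma\leq L$ and that either $S\leq m^2/\kappa$ or $S=O(m\Lambda)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec.conclusion}

For linear constraints with fixed-point entries, we have determined the tradeoff between memory and Jacobian products up to logarithmic factors, in the range given in Corollary~\ref{cor.tight}. As $\epsilon$ decreases, the amortized cost of an SQP iteration is $\min\{\kappa,m^2/S\}$ products. When $S\leq m^2/\kappa$, no stored information improves on an unpreconditioned Krylov solve by more than logarithmic factors in the worst case. This justifies the inexact Krylov approach of \cite{CRZ}, used with mini-batches, for general Jacobians. Our hard Jacobians are dense and unstructured, so the result does not restrict methods such as multigrid that exploit known structure.

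Two questions remain. For real Jacobians with exact real products, we have no matching upper bound when $S$ is much larger than both $m$ and $m^2/\kappa$. In the word model, our table is built with unrestricted working storage and is used through an exhaustive search. It would be useful to attain the same number of products in polynomial time, with working storage also limited to $S$ bits.

\begin{thebibliography}{99}\small

\bibitem{RandRAND} O.~Balabanov, C.~Ju, K.~He, A.~Jeendgar, and M.~W. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747, 2025.

\bibitem{Ban} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Mathematische Annalen}, 296:625--635, 1993.

\bibitem{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM Journal on Optimization}, 31(2):1352--1379, 2021.

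\bibitem{BC} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing}, 11(2):287--297, 1982.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{Chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{Journal of the ACM}, 71(4), 2024.

\bibitem{CRZ} F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Inexact sequential quadratic optimization for minimizing a stochastic objective function subject to deterministic nonlinear equality constraints. arXiv:2107.03512, 2021.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

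\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Dixon} J.~D. Dixon. Exact solution of linear equations using $p$-adic expansions. \emph{Numerische Mathematik}, 40:137--141, 1982.

\bibitem{EGGSV} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard. Solving sparse rational linear systems. In \emph{International Symposium on Symbolic and Algebraic Computation}, 2006.

\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\geq7$. arXiv:2612.39689, 2026.

\bibitem{GLWYZ} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. Lifting linear sketches: Optimal lower bounds and adversarial robustness. In \emph{Symposium on Theory of Computing}, 2025.

\bibitem{Hellman} M.~E. Hellman. A cryptanalytic time-memory trade-off. \emph{IEEE Transactions on Information Theory}, 26(4):401--406, 1980.

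\bibitem{LLX} W.~Liu, Q.~Lin, and Y.~Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: Lower complexity bound and near-optimal methods. arXiv:2307.07605, 2023.

\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{Conference on Learning Theory}, 2022.

\bibitem{MNS} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem{MR} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 37(1):267--302, 2007.

\bibitem{NaMahoney} S.~Na and M.~W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. arXiv:2205.13687, 2022.

\bibitem{NG} M.~P. Neuenhofen and S.~Gro{\ss}. Memory-efficient recycling of large Krylov-subspaces for sequences of Hermitian linear systems. arXiv:1604.04052, 2016.

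\bibitem{ONeill} M.~J. O'Neill. A two stepsize SQP method for nonlinear equality constrained stochastic optimization. arXiv:2408.16656, 2024.

\bibitem{ONeillTang} M.~J. O'Neill and A.~Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{YB} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

\end{thebibliography}

\end{document}
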